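# Removing the Approximation Error of Action Grouping via Shared Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping similar actions makes a large Markov decision process (MDP) cheaper to learn, but it leaves an approximation error that more data cannot remove. Li, Ju and Shroff (2023) bound this error through a linear decomposition in which the actions of a group share all but a fraction $\beta$ of their transition kernel. We ask what the decomposition is worth when the simulator implements it, so that with probability $1-\beta$ a random seed sends all actions of a group to the same next state. We determine the minimax sample complexity up to logarithmic factors. With $S$ states, $A$ actions, $G\ge2$ groups, effective horizon $H$ and $\beta\le 1/H$, any accuracy $\epsilon\le\beta H^2/100$ costs
$$\widetilde\Theta\left(\frac{SGH^3}{\epsilon^2}+\frac{SA\beta^2H^4}{\epsilon^2}+\frac{SAH^2}{\epsilon}\right)$$
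samples. The leading cost of treating actions individually is thus *quadratic* in $\beta$. It becomes linear if actions are only known to agree in pairs, and without seed reuse there is no saving at all. Our bounds extend to every $\beta$ and to arbitrary group sizes. We also show that the grouping need not be known in advance.

## 1 Introduction

With a generative model, learning an $\epsilon$-optimal policy in a discounted MDP takes $\widetilde\Theta(SAH^3/\epsilon^2)$ samples, where $H=1/(1-\gamma)$. The factor $A$ is prohibitive in problems such as scheduling, where actions are numerous and many behave almost alike.

Li, Ju and Shroff (2023) reduce this factor by merging the actions into $G$ groups. They write each transition distribution as a mixture of a component common to its group and an individual component of weight at most $\beta$. Learning at the group level costs $\widetilde O(SGH^3/\epsilon^2)$ samples and incurs an additional loss of order $\beta H^2$. To be more accurate, the learner must refine the grouping and pay for the new groups.

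Their decomposition also describes a way to simulate the MDP: first decide whether the step is common or individual, then draw the next state. If such a simulator is rerun with the same seed, all actions of a group usually return the same state. This leads to our question: *how many samples does it take to go below the approximation error of a grouping when seeds can be reused?*

The learner treats seeds as opaque labels and is never told which component produced a transition. The table gives the answer in units of $SH^3/\epsilon^2$, for $\beta\le1/H$ and $\epsilon\le\beta H^2/100$.

| Use of seeds | Actions that agree with probability $1-\beta$ | Cost |
|---|---|---|
| A new seed for every query | Each whole group | $\widetilde\Theta(A)$ |
| Queries on a seed are chosen together | Each whole group | $\Omega(G+A\beta H)$ |
| Unrestricted | Each pair in a group | $\widetilde\Theta(G+A\beta H)$ |
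| Unrestricted | Each whole group | $\widetilde\Theta(G+A\beta^2H+A\epsilon/H)$ |

We make three contributions.

- We give a model-based algorithm with no approximation error. It probes a few actions on each seed and usually queries the whole group only when a probe finds a disagreement. It needs no knowledge of $\beta$.
- We prove matching lower bounds in terms of the group sizes, the horizon, the accuracy, and the pairwise and group-wide disagreement probabilities.
- We show that a pilot sample suffices to compete with the best member of any family of groupings, even the family of all groupings.

## 2 Related Work

**Generative models.** The rate $SAH^3/\epsilon^2$ was developed by Azar et al. (2013), Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). Zurek and Chen (2026) determine its logarithmic factor for nonadaptive sampling. Lumpable and low-rank models reduce the product $SA$ (Lee et al., 2023; Sam et al., 2023). When the structure is only approximate, the guarantees of Sam et al. retain an additive error, as do those of Li, Ju and Shroff. Our planning analysis adapts the leave-one-out argument of Agarwal et al. and a self-bounding variance argument of the kind used by Li et al. (2024).

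**Common random numbers.** Seed reuse is a classical way to reduce variance (Glasserman and Yao, 1992). Ng and Jordan (2000) use it for policy search, and Kaya et al. (2026) formalize MDPs in which the outcomes of different actions are coupled. The closest sample complexity result we know is that of Saad et al. (2023), who identify a best arm at a cost governed by the variances of pairwise differences. Their learner chooses all queries in a round before seeing any answer from that round. Theorem 2(ii) shows that no learner of this kind attains our rate in general.

**Sampling by disagreement.** Our estimator combines inverse probability weighting (Horvitz and Thompson, 1952), the coverage idea of Karp, Luby and Madras (1989), and multiplicative weights. Active learning also samples where hypotheses disagree (Seung et al., 1992; Beygelzimer et al., 2009; Huang et al., 2015). There, disagreement can be checked without buying a label. Here, every check costs a sample.

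## 3 System Model

### 3.1 MDP Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma)$ have $S$ states, $A$ actions and deterministic rewards in $[0,1]$. Write $P_{s,a}$ for the row vector $P(\cdot|s,a)$. A stationary, possibly randomized, policy $\pi$ is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$.

A *simulator* is a map $F$ together with a distribution of seeds $\omega$ such that $F(s,a,\omega)\sim P_{s,a}$. Independent seeds $\omega_1,\omega_2,\dots$ are drawn and kept hidden. The query $(s,a,i)$ returns $R(s,a)$ and $F(s,a,\omega_i)$. The learner does not know $F$. Its sample size $K$ counts every query, including those on a previously used seed.

A learner is *batched* if it chooses all its queries on a seed before seeing any answer from that seed. It may still adapt between seeds. A learner that never uses a seed twice is working with the ordinary generative model.

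### 3.2 Action Grouping

A grouping $g$ partitions $\mathcal A$ into $|g|$ nonempty groups $\mathcal A_h$. For a state $s$ and a nonempty set $C\subseteq\mathcal A$, define the group-wide and pairwise disagreement probabilities
$$\beta_s(C)=\Pr\{F(s,\cdot,\omega)\text{ is not constant on }C\},\qquad \alpha_s(C)=\max_{a,a'\in C}\beta_s(\{a,a'\}).$$
Then $\alpha_s(C)\le\beta_s(C)\le|C|\alpha_s(C)$. Let $\mathfrak M(g,\alpha,\beta)$ be the class of MDPs with simulators satisfying $\alpha_s(\mathcal A_h)\le\alpha$ and $\beta_s(\mathcal A_h)\le\beta$ for all $s,h$. Rewards within a group need not be similar.

**Remark 1 (Relation to the linear decomposition).** Li, Ju and Shroff write
$$P_{s,a}=(1-\beta_P(s,a))\,P_1(\cdot|s,g(a))+\beta_P(s,a)\,P_2(\cdot|s,a).$$
They show that the least possible value of $\max_{s,a}\beta_P(s,a)$ is
$$\beta_P^*=1-\min_{s,h}\sum_{s'}\min_{a\in\mathcal A_h}P(s'|s,a).$$
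This is also the least possible value of $\max_{s,h}\beta_s(\mathcal A_h)$ over all simulators. Indeed, all actions of a group return $s'$ with probability at most $\min_{a\in\mathcal A_h} P(s'|s,a)$. Conversely, draw one uniform variable $\upsilon$ and one sample from $P_1$ per group. Return that sample if $\upsilon>\beta_P(s,a)$, and a sample from $P_2$ otherwise. This is the known coupling characterization of the Doeblin coefficient (see Makur and Singh, 2024).

**Remark 2 (Example).** In the downlink model of Li, Ju and Shroff, suppose the seed fixes the arrivals and a uniform variable $\upsilon$. A transmission succeeds when $\upsilon$ is below the chosen user's success rate. Then $\beta_s(C)$ is at most the spread of the success rates in $C$, however many users $C$ contains.

### 3.3 Model-based RL with Shared Seeds

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$\kappa=\frac\epsilon H,\qquad L=30\log\frac{2SAH^2}{\delta\epsilon},\qquad N=\left\lceil\frac{3200LH}{\kappa^2}\right\rceil,\qquad T=\lceil2HL\rceil .$$
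Let $\mathbf e_x$ be the point mass at state $x$, and write $w(D)=\sum_{a\in D}w(a)$.

**Algorithm 1: Probe and sweep at state $s$ and group $C$.**

Fix $b\in C$ and set $w_1(a)=\kappa/A$ for $a\in C$. In each round $t=1,\dots,N$, take a new seed. Let $X_t(a)$ be the outcome of action $a$ on this seed, whether queried or not, and let $D_t=\{a\in C:X_t(a)\ne X_t(b)\}$.

1. Query $b$. *Probe* each other action $a\in C$ by querying it independently with probability $1-e^{-w_t(a)}$.
2. Toss an independent coin with heads probability $1-e^{-\kappa}$. If it lands heads, or if a probed action lies in $D_t$, set $I_t=1$ and *sweep* by querying all of $C$. Otherwise set $I_t=0$.
3. Update $w_{t+1}(a)=w_t(a)(1+\ell_t(a))$, where
$$q_t=1-e^{-\kappa-w_t(D_t)},\qquad v_t(a)=\mathbf 1\{a\in D_t\}\Big(\frac1{q_t}-1\Big),\qquad \ell_t(a)=\frac{\kappa^2}{2}\,\frac{I_t}{q_t}\,v_t(a).$$

After round $N$, return for each $a\in C$
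$$\widehat P_{s,a}=\frac1N\sum_{t=1}^N\Big[\mathbf e_{X_t(b)}+\frac{I_t}{q_t}\big(\mathbf e_{X_t(a)}-\mathbf e_{X_t(b)}\big)\Big].\tag{1}$$

Given the seed and the past, $q_t$ is the probability of a sweep. It is needed only when a sweep occurs, and then it is known. The estimate (1) has total mass one but may have negative entries.

**Algorithm 2: Planning with a grouping $g$.**

1. Query each state-action pair once to read its reward.
2. Run Algorithm 1 for every state and group, with separate seeds and coins.
3. Starting from zero, apply $(\widehat{\mathcal T}V)(s)=\max_{a\in\mathcal A}\{R(s,a)+\gamma\widehat P_{s,a}V\}$ for $T$ iterations to obtain $V_T$.
4. Output a policy $\hat\pi$ that attains the maxima in $\widehat{\mathcal T}V_T$.

Each iteration takes $O(K)$ arithmetic operations. The first term in (1) is shared by the group, and every nonzero correction corresponds to a query.

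## 4 Main Results on Sample Complexity

The effective size of a group of $m$ actions is
$$\phi(m,\alpha,\beta)=\underbrace{1}_{\text{representative}}+\underbrace{\min\{m\lambda,\beta H\}}_{\text{probes}}+\underbrace{m\lambda\beta}_{\text{sweeps}},\qquad \lambda=\min\{1,\alpha H\}.$$
This function is nondecreasing in $\alpha,\beta\ge0$. Define
$$\Phi(g)=\sum_{s}\sum_h\phi\big(|\mathcal A_h|,\alpha_s(\mathcal A_h),\beta_s(\mathcal A_h)\big).$$

**Theorem 1.** *For every MDP, simulator and grouping $g$, and all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 2 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. Its sample size satisfies*
$$\mathbb E K=O\left(L^2\Big[\frac{\Phi(g)H^3}{\epsilon^2}+\frac{SAH^2}{\epsilon}\Big]\right).$$

On the class $\mathfrak M(g,\alpha,\beta)$ we have $\Phi(g)\le SA_{\rm eff}$, where
$$A_{\rm eff}=|g|+\sum_h\min\{|\mathcal A_h|\lambda,\ \beta H\}+A\lambda\beta .$$
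Every term in the resulting bound is necessary.

**Theorem 2.** *Let $S\ge3$, $\gamma\ge1/2$, $|g|\ge2$, $0<\alpha\le\beta\le1$ and $0<\epsilon\le\lambda H/100$. Suppose a learner outputs an $\epsilon$-optimal policy with probability at least $3/4$ on every member of $\mathfrak M(g,\alpha,\beta)$. Its worst-case expected sample size on this class is*

*(i) $\Omega\big(SA_{\rm eff}H^3/\epsilon^2+SAH^2/\epsilon\big)$ in general;*

*(ii) $\Omega\big(SA\lambda H^3/\epsilon^2\big)$ if the learner is batched;*

*(iii) $\Omega\big(SAH^3/\epsilon^2\big)$ if the learner never uses a seed twice.*

*These bounds hold even if $g$, $\alpha$, $\beta$ and the rewards are known, and rewards depend only on the state.*

**Comparison with Li, Ju and Shroff (2023).** Their loss bound contains a term $2\gamma\beta_P^*H^2$ and a reward deviation term, neither of which decreases with $K$. Theorem 1 has no such terms. Take the simulator of Remark 1, and suppose that
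$$\beta_P^*\le\frac1H,\qquad \frac A{|g|}\le\min\Big\{\frac1{(\beta_P^*)^2H},\ \frac H\epsilon\Big\}.$$
Then we solve the *original* MDP with $\widetilde O(S|g|H^3/\epsilon^2)$ samples, the cost of solving the grouped one. By Theorem 2(iii), seed reuse is essential for this.

**Group-wide agreement is worth more than pairwise agreement.** Let $\alpha\le1/H$. If only pairs are constrained, so that $\beta=1$, then $A_{\rm eff}\asymp|g|+A\alpha H$. If $\beta=\alpha$, then $A_{\rm eff}\asymp|g|+A\alpha^2H$. The second factor of $\alpha$ comes from the component common to the entire group.

**A grouping with a vacuous approximation bound can still help.** For equal group sizes and $\alpha=\beta\ge1/H$, we have $A_{\rm eff}\asymp\min\{A,\ \beta(A+|g|H)\}$. Groups of at least $H$ actions therefore reduce the cost to a fraction $\beta+\epsilon/H$ of the tabular rate, up to logarithms. A poor grouping does little harm, since $\Phi(g)\le3SA$ always.

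## 5 Selecting the Grouping

The choice of grouping now affects only the cost of reaching accuracy $\epsilon$. Given a nonempty family $\mathcal D$ of groupings, we would like to minimize the unknown quantity $\Phi(g)$ over $\mathcal D$.

### 5.1 Pilot Method

Query every state-action pair on the same $n=\lceil2LN\kappa\rceil$ seeds. Define $\hat\beta_s$, $\hat\alpha_s$ and $\widehat\Phi$ by replacing probabilities with frequencies on these seeds. Choose $\hat g\in\arg\min_{g\in\mathcal D}\widehat\Phi(g)$, and run Algorithm 2 with $\hat g$ on new seeds.

### 5.2 Performance Analysis of the Pilot Method

**Proposition 1.** *The pilot method outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. Including the pilot,*
$$\mathbb EK=O\left(L^2\Big[\frac{H^3}{\epsilon^2}\min_{g\in\mathcal D}\Phi(g)+\frac{SAH^2}\epsilon\Big]\right).$$

The bound does not depend on $|\mathcal D|$, although the minimization may require enumerating $\mathcal D$. The selected groups can overfit the pilot and have a larger disagreement probability than it suggests. The proof shows that Algorithm 1 is sensitive only to disagreement within small random subsets of a group, which the pilot does control.

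## 6 Proof Sketch and Tightness Analysis

**Proof sketch.** The quantity $v_t(a)$ measures the extra variance that action $a$ suffers because a sweep may not occur. It satisfies
$$\sum_a w_t(a)v_t(a)\le\mathbf 1\{D_t\ne\emptyset\},$$
and the right side has mean $\beta_s(C)$, whatever the size of $C$. The multiplicative update keeps every action's average extra variance at $O(1/H)$. The inequality keeps the expected total weight near $\beta H$, up to logarithms. A probe finds a disagreement with probability at most $\alpha$, so probes trigger sweeps in a fraction of about $\min\{\beta,\alpha\beta H\}=\lambda\beta$ of the rounds. The same update limits the negative mass of (1), so value iteration still contracts.

**Tightness analysis.** The hard instances hide a small drift towards a rewarding state. They differ in which actions share their randomness, and each isolates one term of Theorem 1.

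The accuracy range of Theorem 2 is the natural one. If rewards are constant on groups, then $Q^*(s,\cdot)$ varies by at most $\alpha H$ within a group. Keeping one action per group loses at most $\min\{H,\alpha H^2\}=\lambda H$. So for $\epsilon\ge2\lambda H$, ordinary grouping already suffices.

## 7 Conclusion and Discussion

When a simulator implements the linear decomposition, the approximation error of action grouping can be removed, and Theorems 1 and 2 give the cost up to a factor $O(L^2)$. The saving depends on the simulator as well as the MDP, since it requires actions to agree on shared seeds. We leave open the exact logarithmic factors, and whether one can compete with all groupings in polynomial time.

## Appendix A. Additional Notations

All implicit constants are absolute. Write $\mathrm{Var}_{s,a}(V)$ for the variance of $V$ under $P_{s,a}$. Squares, square roots and inequalities of vectors are entrywise.

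Put $Z=SAH^2/(\delta\epsilon)\ge SA$ and $\zeta=1/(N\kappa)$. Then $e^L=(2Z)^{30}$ and $1+NA\le9600LZ^2\le(2Z)^{20}\le2^L$. Together with the definition of $N$, this gives
$$\log_2(1+NA)\le L,\qquad N\kappa^2=O(LH),\qquad \zeta H\le\kappa\le1.\tag{2}$$

We use Freedman's inequality (1975) in the following form. If $M_t$ are martingale differences with $|M_t|\le M$, then for fixed $\sigma^2$,
$$\Pr\Big\{\Big|\sum_tM_t\Big|>\sqrt{2\sigma^2L}+\tfrac23ML\ \text{ and }\ \sum_t\mathbb E[M_t^2\mid\text{past}]\le\sigma^2\Big\}\le2e^{-L}.\tag{3}$$

For a run of Algorithm 1, write $u_t=w_t(D_t)$. Then
$$\frac1{q_t}-1=\frac1{e^{\kappa+u_t}-1}\le\frac1{\kappa+u_t}.\tag{4}$$

## Appendix B. Proof of Theorem 1

### B.1 Main Lemmas

**Lemma 1 (Estimation).** *For every $a\in C$, the output of Algorithm 1 always satisfies $\|\widehat P_{s,a}\|_1\le1+1/(2H)$. For each fixed $V$ with $\|V\|_\infty\le2H$, with probability at least $1-5e^{-L}$,*
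$$|(\widehat P_{s,a}-P_{s,a})V|\le\frac\kappa{40}\Big(\sqrt{\mathrm{Var}_{s,a}(V)/H}+1\Big).\tag{5}$$

**Lemma 2 (Sampling cost).** *Let $m=|C|$, and suppose $\bar\beta\ge0$ satisfies*
$$\beta_s(B)\le\bar\beta+\zeta(|B|-1)\quad\text{for every nonempty }B\subseteq C.\tag{6}$$
*Then Algorithm 1 makes $O\big(LN[\phi(m,\alpha_s(C),\bar\beta)+m\kappa]\big)$ queries in expectation.*

**Lemma 3 (Planning).** *The output of Algorithm 2 is $\epsilon$-optimal with probability at least $1-\delta$.*

Condition (6) holds with $\bar\beta=\beta_s(C)$. Summing Lemma 2 over states and groups gives
$$\mathbb EK\le SA+O\big(LN[\Phi(g)+SA\kappa]\big).$$
Since $N=O(LH^3/\epsilon^2)$ and $N\kappa=O(LH^2/\epsilon)$, this bound and Lemma 3 prove Theorem 1. ∎

### B.2 Estimation Error: Proof of Lemma 1

By (4), we have $v_t(a)\le1/\kappa$ and $1/q_t\le2/\kappa$. Also $w_t(a)v_t(a)\le1$, because $w_t(a)\le u_t$ when $a\in D_t$. Hence
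$$0\le\ell_t(a)\le1,\qquad w_{t+1}(a)-w_t(a)\le\kappa .$$
It follows that $w_{N+1}(a)/w_1(a)\le1+NA$. Since $x\le\log_2(1+x)$ on $[0,1]$, every run satisfies
$$\sum_t\ell_t(a)\le\log_2\frac{w_{N+1}(a)}{w_1(a)}\le L.\tag{7}$$
The $t$-th summand of (1) has $\ell_1$ norm $1+2I_tv_t(a)\le1+4\ell_t(a)/\kappa^2$. Therefore
$$\|\widehat P_{s,a}\|_1\le1+\frac{4L}{N\kappa^2}\le1+\frac1{2H}.$$

For the second claim, write
$$N(\widehat P_{s,a}-P_{s,a})V=\sum_t\big[V(X_t(a))-P_{s,a}V\big]+\sum_tM_t,$$
where $M_t=(I_t/q_t-1)\big(V(X_t(a))-V(X_t(b))\big)$. The states $X_t(a)$ are independent draws from $P_{s,a}$. By (3), with probability at least $1-2e^{-L}$, the first sum has absolute value at most $\sqrt{2NL\,\mathrm{Var}_{s,a}(V)}+3HL$.

For the second sum, condition on all seeds. Then $q_t$ and $v_t(a)$ are determined by the coins of earlier rounds, and $I_t$ is conditionally Bernoulli with mean $q_t$. Thus the $M_t$ are martingale differences, and
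$$|M_t|\le\frac{4H}\kappa,\qquad \mathbb E[M_t^2\mid\text{past}]\le16H^2v_t(a),\qquad \mathbb E[\ell_t(a)\mid\text{past}]=\frac{\kappa^2v_t(a)}2 .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{j\le t}\big[\kappa^2v_j(a)/4-\ell_j(a)\big]\Big)$$
is a supermartingale. Markov's inequality and (7) give $\sum_tv_t(a)\le8L/\kappa^2$ with probability at least $1-e^{-L}$.

Apply (3) with $\sigma^2=128H^2L/\kappa^2$. We obtain $|\sum_tM_t|\le19HL/\kappa$ with probability at least $1-3e^{-L}$. Combining the two sums,
$$|(\widehat P_{s,a}-P_{s,a})V|\le\sqrt{\frac{2L\,\mathrm{Var}_{s,a}(V)}N}+\frac{22HL}{N\kappa}.$$
The choice of $N$ gives (5). ∎

### B.3 Sampling Cost: Proof of Lemma 2

Write $\alpha=\alpha_s(C)$. Condition (6) also holds with $m\alpha$ in place of $\bar\beta$. As $\phi$ is nondecreasing, we may assume $\bar\beta\le m\alpha$.

Let $W_t=w_t(C)$. Let $\mathbb E_t$ denote expectation given the earlier rounds, so that it averages over the current seed as well as the current coins.

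Fix $\theta>0$. Form a random set $B$, independent of the current seed, that contains $b$ and includes each other $a\in C$ independently with probability $1-e^{-\theta w_t(a)}$. The outcomes on $B$ disagree exactly when $B$ meets $D_t$. Given the seed, this has probability $1-e^{-\theta u_t}$. Averaging in both orders and using (6),
$$\mathbb E_t[1-e^{-\theta u_t}]=\mathbb E_t[\beta_s(B)]\le\bar\beta+\zeta\theta W_t.\tag{8}$$

Use (4), the inequality $z/(1+z)\le1-e^{-z}$, and (8) with $\theta=1/\kappa$:
$$\mathbb E_t[W_{t+1}-W_t]=\frac{\kappa^2}2\,\mathbb E_t\sum_aw_t(a)v_t(a)\le\frac{\kappa^2}2\,\mathbb E_t\frac{u_t}{\kappa+u_t}\le\frac{\kappa^2\bar\beta}2+\frac{W_t}{2N}.$$
Since $W_1\le\kappa$ and $(1+1/(2N))^N\le2$, for all $t\le N$,
$$\mathbb EW_t\le\overline W:=2\kappa+N\kappa^2\bar\beta .$$

The expected number of probes in a round is at most $\min\{m,\overline W\}$. The assumption $\bar\beta\le m\alpha$ gives $\min\{m,\bar\beta H\}=\min\{m\lambda,\bar\beta H\}$. So by (2), the probes cost $O(\kappa+L\min\{m\lambda,\bar\beta H\})$ per round.

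For the sweeps, note that $q_t\le\kappa+1-e^{-u_t}$. We bound the mean of $1-e^{-u_t}$ in two ways, by $\mathbb E_tu_t\le\alpha W_t$ and by (8) with $\theta=1$. This gives
$$\mathbb Eq_t\le\kappa+\min\{\alpha\overline W,\ \bar\beta+\zeta\overline W\}\le3\kappa+\bar\beta\min\{N\kappa^2\alpha,\,2\}=O(\kappa+L\lambda\bar\beta).$$
A round costs one query for $b$, the probes, and at most $m$ queries if it sweeps. Summing over the $N$ rounds proves the lemma. ∎

### B.4 Planning Error: Proof of Lemma 3

**Step 1: Contraction.** Lemma 1 gives $\gamma\|\widehat P_{s,a}\|_1\le\rho:=1-1/(2H)$. Hence $\widehat{\mathcal T}$ is a $\rho$-contraction in the sup norm, and it maps the ball of radius $2H$ into itself. Its fixed point $\widehat V$ lies in this ball, and $\|V_T-\widehat V\|_\infty\le2He^{-L}\le\kappa/8$. Consequently,
$$R(s,\hat\pi(s))+\gamma\widehat P_{s,\hat\pi(s)}\widehat V\ge\widehat V(s)-\kappa/4.\tag{9}$$

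**Step 2: Leaving one state out.** For $z\in[-2H,2H]$, replace coordinate $s$ of $\widehat{\mathcal T}$ by the constant $z$. The new operator is also a $\rho$-contraction of the same ball. Its fixed point $V^{s,z}$ is independent of the runs at state $s$.

We have $\widehat V=V^{s,\widehat V(s)}$. The distance $d=\|V^{s,z}-V^{s,z'}\|_\infty$ satisfies $d\le\max\{|z-z'|,\rho d\}$, so $d\le|z-z'|$.

Choose a grid of at most $402H^2/\epsilon$ points in $[-2H,2H]$ such that every point of the interval is within $\kappa/200$ of the grid. Apply (5) to $V^{s,z}$ for every $s$, $a$ and grid point $z$. The total failure probability is at most $2010Z\delta e^{-L}\le\delta$.

Changing $V$ by at most $\kappa/200$ in sup norm changes the left side of (5) by at most $\kappa/80$. It changes $\sqrt{\mathrm{Var}_{s,a}(V)}$ by at most $\kappa/200$. Thus, with probability at least $1-\delta$, for all $s,a$,
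$$\gamma|(\widehat P_{s,a}-P_{s,a})\widehat V|\le\eta(s,a):=\frac\kappa{20}\Big(\sqrt{\gamma^2\mathrm{Var}_{s,a}(\widehat V)/H}+1\Big).\tag{10}$$

**Step 3: Accumulating the errors.** Assume (10), and fix any deterministic policy $\pi$. A superscript $\pi$ denotes evaluation at the pairs $(s,\pi(s))$. Put
$$\Gamma=(I-\gamma P^\pi)^{-1},\qquad y=\widehat V-\gamma P^\pi\widehat V,\qquad x=\|\Gamma\eta^\pi\|_\infty .$$
The matrix $\Gamma$ is nonnegative with row sums $H$, and $\Gamma y=\widehat V$. The fixed point equation and (10) give
$$y\ge R^\pi-\eta^\pi\ge-\eta^\pi.\tag{11}$$
Hence $|y|\le y+2\eta^\pi$, and so $\Gamma|y|\le2H+2x$. Next,
$$\gamma^2\mathrm{Var}^\pi(\widehat V)=\gamma^2P^\pi\widehat V^2-(\widehat V-y)^2\le-(I-\gamma P^\pi)\widehat V^2+4H|y|.$$
Applying $\Gamma$ gives $\Gamma[\gamma^2\mathrm{Var}^\pi(\widehat V)]\le8H(H+x)$. By Cauchy–Schwarz,
$$x\le\frac\kappa{20}\Big(\sqrt{8H(H+x)}+H\Big)\le\frac\kappa{20}(4H+3x).$$
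Since $\kappa H=\epsilon$ and $\kappa\le1$, we conclude that $x\le\epsilon/4$ for every $\pi$.

For an optimal $\pi$, (11) gives $\widehat V\ge V^*-\epsilon/4$. For $\pi=\hat\pi$, (9) and (10) give $y\le R^\pi+\eta^\pi+\kappa/4$, so $\widehat V\le V^{\hat\pi}+\epsilon/2$. Therefore $\hat\pi$ is $\epsilon$-optimal. ∎

## Appendix C. Proof of Theorem 2

### C.1 Reduction to Testing

Set $\Delta=25\epsilon/H^2\le\lambda/(4H)$. Every instance has two absorbing states, $+$ and $-$, with rewards $1$ and $0$. The other $S-2$ states are *test states* and have reward $1/2$. At a test state, an action *jumps* to an absorbing state with probability at most $1/H$ and otherwise stays. Its *drift* is $P(+|s,a)-P(-|s,a)$. A seed has independent components for different test states.

Each construction partitions the actions into $k\ge2$ *units*. Its null instance has zero drift everywhere. The alternative $(s,U)$ gives drift $\Delta$ to the actions of unit $U$ at test state $s$, and changes nothing else. In each construction, the jump probability is constant on $U$ and constant outside $U$.

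Consider this alternative and a policy with $\pi(U|s)=x$. The Bellman equation gives
$$V^\pi(s)-\frac H2=f(x):=\frac{\gamma H\Delta x}{2d(x)},\qquad d(x)=1-\gamma+\gamma p(x),$$
where $p(x)$ is the policy's jump probability. The function $d$ is affine with values in $[1/H,2/H]$. Hence $f$ is increasing, $f(1)\ge H^2\Delta/8$, and $d(1/2)\ge\frac34d(1)$. It follows that
$$f(1)-f(1/2)\ge f(1)/3>\epsilon .$$
Every $\epsilon$-optimal policy therefore has $\pi(U|s)>1/2$.

For fixed $s$, the events $\{\hat\pi(U|s)>1/2\}$ are disjoint. At least $k-1\ge k/2$ of them have probability at most $1/2$ under the null. Each has probability at least $3/4$ under its own alternative. By Pinsker's inequality, the Kullback–Leibler divergence $\mathrm{KL}(\text{null}\,\|\,\text{alternative})$ between the laws of the transcript is at least $1/8$ for each of these alternatives.

Let $K_{s,U}$ count the queries to unit $U$ at state $s$, and let $\mathbb E_0$ denote expectation under the null. We may assume $\mathbb E_0K<\infty$. If each divergence is at most $\iota\,\mathbb E_0K_{s,U}$, then summing gives
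$$\mathbb E_0K\ge\frac{(S-2)k}{16\,\iota}.\tag{12}$$

### C.2 Instances with Independent Signs

At each test state, the seed gives every unit a jump indicator with mean $p\ge2\Delta$ and a sign. All actions of a unit move to the state named by its sign if its indicator is one, and otherwise stay. The signs are independent of each other and of all indicators. They are fair under the null. In alternative $(s,U)$, the sign of $U$ at $s$ is $+$ with probability $(1+\Delta/p)/2$.

The likelihood ratio of a transcript is a product over the signs of $U$ at $s$ that it reveals. Under the null, each newly revealed sign is fair given the past. Its expected contribution to the log likelihood ratio is
$$-\tfrac12\log(1-\Delta^2/p^2)\le\Delta^2/p^2 .$$
Repeated queries to a unit on one seed reveal nothing new. Suppose the first such query produces a jump with conditional probability at most $r$. By the chain rule we may take $\iota=r\Delta^2/p^2$, and (12) becomes
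$$\mathbb E_0K=\Omega\Big(\frac{SH^3}{\epsilon^2}\cdot\frac{kp^2H}{r}\Big).\tag{13}$$

**Representatives.** Let the units be the groups, with independent indicators and $p=1/H$. Actions in a group never disagree. Here $r=p$, so the last factor of (13) is $|g|$.

**Probes.** Let $p=\lambda/(2H)\le\alpha/2$. Split group $h$ into $k_h=\min\{|\mathcal A_h|,\lfloor\beta/p\rfloor\}$ nonempty units, with independent indicators. Two actions disagree with probability at most $2p\le\alpha$. Group $h$ disagrees with probability at most $k_hp\le\beta$. Again $r=p$, and the last factor of (13) is
$$\sum_hk_hpH\ge\tfrac12\sum_h\min\{|\mathcal A_h|\lambda,\beta H\}.$$

**Sweeps.** Let the units be single actions, with $p=\lambda/(2H)$. At each test state, the seed is *active* with probability $\beta$. On an inactive seed, no action jumps. On an active seed, actions jump independently with probability $p/\beta$. The pairwise and group-wide disagreement probabilities are at most $\alpha$ and $\beta$. Even given activity and all other indicators, an action jumps with probability at most $r=p/\beta$. The last factor of (13) is $A\lambda\beta/2$.

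For a batched learner in this last construction, the decision to query an action on a seed is independent of that seed. The expected number of revealed signs is then at most $p\,\mathbb E_0K_{s,U}$. So (13) holds with $r=p$, which proves (ii).

### C.3 Rare Deviations

Let the units be single actions, and let no action jump under the null. In alternative $(s,\{a\})$, action $a$ jumps to $+$ with probability $\Delta\le\alpha$. Each query to $(s,a)$ contributes at most $\iota=-\log(1-\Delta)\le2\Delta$ to the divergence. Hence (12) gives $\Omega(SAH^2/\epsilon)$.

The largest of the four bounds in C.2 and C.3 is at least a quarter of their sum. This proves (i).

### C.4 No Seed Reuse

Again let the units be single actions. At a test state, all actions share a jump indicator with mean $1/H$ and an independent uniform variable $\upsilon$. A jump leads to $+$ if $\upsilon\le1/2$, and to $-$ otherwise. In alternative $(s,\{a\})$, action $a$ uses the threshold $(1+\Delta H)/2$ instead.

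The entire action set disagrees with probability at most $\Delta/2\le\alpha$. If seeds are never reused, every answer is a new independent draw, so we may take $\iota=(\Delta H)^2/H$. Then (12) gives $\Omega(SAH^3/\epsilon^2)$, which proves (iii). ∎

## Appendix D. Proof of Proposition 1

Correctness follows from Theorem 1 after conditioning on the pilot. To bound the cost, fix $g^*\in\arg\min_{g\in\mathcal D}\Phi(g)$.

Let $\hat p$ be the frequency of an event of probability $p$ in $n$ independent trials. Then $\mathbb Ee^{-n\hat p}\le e^{-np/2}$ and $\mathbb Ee^{n\hat p}\le e^{2np}$. Since $n\zeta\ge2L$, Markov's inequality gives, for $j\ge1$,
$$\Pr\{p>2\hat p+j\zeta\}\le e^{-jL},\qquad\Pr\{\hat p>2p+\zeta\}\le e^{-L}.$$
There are at most $A^{2j}$ sets of $j+1$ actions. By a union bound, outside an event of probability at most $3SA^2e^{-L}\le1/A$, the following hold at every state:

- (a) $\beta_s(B)\le2\hat\beta_s(B)+\zeta(|B|-1)$ for every nonempty $B\subseteq\mathcal A$.
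- (b) $\hat\beta_s(B)\le2\beta_s(B)+\zeta$ whenever $B$ is a pair of actions or a group of $g^*$.

By (2), replacing $\alpha$ by $2\alpha+\zeta$ increases $\lambda$ to at most $\min\{1,2\lambda+\kappa\}$. Hence, for $\alpha,\beta\in[0,1]$,
$$\phi(m,2\alpha+\zeta,2\beta+\zeta)\le4\phi(m,\alpha,\beta)+4m\kappa.\tag{14}$$

Assume (a) and (b), and let $C$ be a group of $\hat g$. Since $\hat\beta_s$ is monotone under inclusion, (a) gives condition (6) with $\bar\beta=2\hat\beta_s(C)$. It also gives $\alpha_s(C)\le2\hat\alpha_s(C)+\zeta$. By Lemma 2 and (14), the expected cost of Algorithm 2 given the pilot is
$$O\big(LN[\widehat\Phi(\hat g)+SA\kappa]\big).$$
By the choice of $\hat g$, then (b) and (14),
$$\widehat\Phi(\hat g)\le\widehat\Phi(g^*)\le4\Phi(g^*)+4SA\kappa .$$

If (a) or (b) fails, Algorithm 2 makes $O(SAN)$ queries. This adds $O(SN)$ to the expectation, and $S\le\Phi(g^*)$. The pilot itself costs $SAn=O(LN\,SA\kappa)$. Adding these terms proves the proposition. ∎
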